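\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\clco}{cl\,co}

\title{An elementary proof of the existence of optimal pairs on
Riemannian manifolds under the Cesari-type property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng and Zhang proved that an optimal control problem on a complete Riemannian
manifold has an optimal pair as soon as it has an admissible one. They assume
Lipschitz dynamics bounded uniformly in the control, lower semicontinuous costs
bounded from below, closed constraints with continuously varying control sets and
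bounded endpoints, and a Cesari-type convexity property. We give a short proof of
their theorem in its full generality. It rests on one scalar inequality, obtained
by differentiating Fatou's lemma. No compactness theorem is applied to the
velocities or to the running costs, and neither Mazur's theorem, nor a moving
frame, nor an embedding theorem is needed.
\end{abstract}

\section{Introduction}

Throughout, $(M,g)$ is a connected, complete Riemannian manifold of finite
dimension, with tangent spaces $T_xM$, tangent bundle $TM$, inner product
$\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Fix a time $T>0$, a metric space
$U$ of control values, a map $f:[0,T]\times M\times U\to TM$ with
$f(t,x,u)\in T_xM$, a set-valued map $\Gamma:[0,T]\times M\to2^U$, and sets
$Q\subseteq M$ and $S\subseteq M\times M$. The control system is
\begin{equation}\label{se}
\dot y(t)=f(t,y(t),u(t))\quad\text{for a.e. }t\in[0,T],
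\end{equation}
and the constraints are
\begin{equation}\label{cons}
u(t)\in\Gamma(t,y(t))\ \text{ a.e.},\qquad
y(t)\in Q\ \text{ for all }t\in(0,T),\qquad (y(0),y(T))\in S.
\end{equation}
A running cost $f^0:[0,T]\times M\times U\to\mathbb R$ and an endpoint cost
$h:M\times M\to\mathbb R$ are also given. The set $\mathcal P_{ad}$ of
\emph{admissible pairs} consists of all $(u,y)$ such that $u$ is Lebesgue
measurable, $y$ is absolutely continuous, \eqref{se} and \eqref{cons} hold, and
$f^0(\cdot,y(\cdot),u(\cdot))$ is integrable. The problem is the following.
\begin{description}
\item[(P)] Minimize over $\mathcal P_{ad}$ the functional
\[
J(u,y)=\int_0^Tf^0(t,y(t),u(t))\,dt+h(y(0),y(T)).
\]
\end{description}
A minimizer is called an \emph{optimal pair}.

For $M=\mathbb R^n$, existence theorems under convexity assumptions go back to
Filippov \cite{Fil}, Cesari \cite{Ces} and Olech \cite{Ole}. The trajectories of
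a minimizing sequence subconverge by the Arzel\`a--Ascoli theorem, and the
difficulty lies in the velocities and running costs, which may oscillate. The
usual remedy is a second compactness theorem. Cesari and Olech extract a
pointwise convergent subsequence of the accumulated costs, in the manner of
Helly. The textbook proofs \cite{Ber,LY,Tre} use weak compactness and Mazur's
theorem. Koml\'os' theorem offers a further route \cite{BH}. For a recent
approach without convexity, see \cite{CDZ}.

On manifolds, Filippov's theorem for compact control sets is a standard tool (see
\cite[Theorem 7]{Sac}). Deng and Zhang \cite{DZ} expressed Cesari's condition by
means of parallel translation and solved the general Problem (P). Their proof
reads the velocities in a parallel frame along the limit trajectory, takes a weak
limit in $L^p$, and applies Mazur's theorem. Its longest step then identifies the
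weak limit with the velocity of the limit trajectory, using the inverse
exponential map and second covariant derivatives of the squared distance. One
could shorten the geometric part by embedding $M$ in a Euclidean space, as is
done for the maximum principle in \cite{Cha}, but one of the Euclidean arguments
above would still have to be carried out.

The purpose of this paper is to prove the theorem of Deng and Zhang without a
second compactness argument. Let $(u_k,y_k)$ be a minimizing sequence with
$y_k\to\bar y$ uniformly, let $c_k(t)$ be its running costs, and put
$z(t)=\liminf_k\int_0^tc_k$. For every smooth function $\varphi$ on $M$, Fatou's
lemma gives
\begin{equation}\label{key}
\liminf_{k\to\infty}\big(c_k(t)+d\varphi(\dot y_k(t))\big)
\le\dot z(t)+d\varphi(\dot{\bar y}(t))\quad\text{for a.e. }t.
\end{equation}
This inequality prevents any hyperplane from separating
$(\dot z(t),\dot{\bar y}(t))$ from the cost--velocity pairs available near
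$\bar y(t)$. The Cesari-type property and a measurable selection then provide
the optimal control.

The gain is threefold. First, the Arzel\`a--Ascoli subsequence is the only one
extracted. The function $z$ is merely a lower limit, so weak compactness and the
theorems of Mazur, Helly and Koml\'os are all avoided, even when
$M=\mathbb R^n$. Second, $\dot{\bar y}$ itself appears in \eqref{key}, so there
is no limit velocity to identify. Third, only real-valued functions are
integrated, and convexity is used in one tangent space at a time. Hence the
curvature of $M$ causes no additional work.

Several ideas in the proof are borrowed. Its outline (compactness, closure,
selection) is that of Filippov and Cesari, and the a priori bound in Step 1 is
the one used in \cite{DZ}. Differentiating a monotone limiting cost and
discarding its singular part is taken from \cite{Ces,Ole}, which are the closest
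in method. Checking a convex inclusion by Fatou's lemma and countably many linear
functionals is familiar from \cite[Theorem 3.1.7]{Cla}, where it follows a weak
compactness argument. The contribution here is to combine these devices in the
intrinsic inequality \eqref{key}, which requires no convergence of costs or
velocities.

Section \ref{mre} lists the assumptions and states the theorem. Section \ref{pm}
contains the proof.

\section{Statement of the main result}\label{mre}

\subsection{Notations and main assumptions}

We write $\rho$ for the Riemannian distance and $i(x)$ for the injectivity radius
at $x$, which is locally bounded away from zero. If $\rho(x,y)<i(x)$, then
$L_{yx}:T_yM\to T_xM$ is the parallel translation along the shortest geodesic.
It is a linear isometry, and every smooth vector field $X$ satisfies
\begin{equation}\label{par}
L_{yx}X(y)\to X(x)\quad\text{as }y\to x,
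\end{equation}
because the difference is at most $\rho(x,y)$ times the maximum of $|\nabla X|$
on that geodesic. Time carries the Lebesgue $\sigma$-algebra, the other metric
spaces carry their Borel $\sigma$-algebras, and products carry the product
$\sigma$-algebra.

The set of cost--velocity pairs available at $(t,x)$ is
\[
\mathcal E(t,x)=\big\{(a,v)\in\mathbb R\times T_xM\;\big|\;
a\ge f^0(t,x,u)\text{ and }v=f(t,x,u)\text{ for some }u\in\Gamma(t,x)\big\}.
\]
In the following assumptions, $K$ is a positive constant.
\begin{description}
\item[(A1)] The metric space $(U,d)$ is separable and complete.

\item[(A2)] The map $f$ is measurable. There are $x_0\in M$ and
$\ell\in L^1(0,T)$ such that, for a.e.\ $t$, the map $f(t,\cdot,\cdot)$ is
continuous and
\begin{equation}\label{lip}
|L_{x_1x_2}f(t,x_1,u)-f(t,x_2,u)|\le K\rho(x_1,x_2),\qquad
|f(t,x_0,u)|\le\ell(t)
\end{equation}
whenever $u\in U$ and $\rho(x_1,x_2)<\min\{i(x_1),i(x_2)\}$.

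\item[(A3)] The function $f^0$ is Borel. The functions $h$ and, for a.e.\ $t$,
$f^0(t,\cdot,\cdot)$ are lower semicontinuous and bounded below by $-K$.

\item[(A4)] The values of $\Gamma$ are closed, and
$\{t\mid\Gamma(t,x)\cap O\ne\emptyset\}$ is measurable for each $x\in M$ and each
open $O\subseteq U$. For a.e.\ $t$, the map $\Gamma(t,\cdot)$ is continuous at
every $x\in M$, in the sense that
\begin{itemize}
\item[(i)] each open set containing $\Gamma(t,x)$ contains $\Gamma(t,y)$ for all
$y$ near $x$;
\item[(ii)] if $x_j\to x$, each point of $\Gamma(t,x)$ is a limit of points
$w_j\in\Gamma(t,x_j)$.
\end{itemize}

\item[(A5)] The sets $Q$ and $S$ are closed, and $S$ is bounded.

\item[(A6)] (Cesari-type property.) For a.e.\ $t$ and all $x\in Q$,
\[
\mathcal E(t,x)=\bigcap_{0<\delta<i(x)}C_\delta(t,x),\qquad\text{where}\quad
C_\delta(t,x)=\clco\bigcup_{\rho(y,x)<\delta}L_{yx}\mathcal E(t,y).
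\]
Here $L_{yx}$ acts on the second component, and $\clco$ is the closed convex hull
in $\mathbb R\times T_xM$.
\end{description}

\subsection{Main result}

\begin{thm}[Deng and Zhang {\cite[Theorem 2.1]{DZ}}]\label{eth}
Under (A1)--(A6), if $\mathcal P_{ad}$ is nonempty, then $J$ attains its minimum
on $\mathcal P_{ad}$.
\end{thm}

\begin{rem}
In \cite{DZ} the function $\ell$ belongs to $L^p(0,T)$ for some $p>1$, which
serves to obtain weak compactness. Integrability is enough for the proof below.
As in \cite{DZ}, neither $U$ nor $Q$ has to be compact, and $f^0$ need not be
bounded above.
\end{rem}

\begin{rem}
In Step 4 of the proof in the preprint \cite{DZ}, the control is selected so as
to produce the right velocity, and a bound on its cost is inferred afterwards.
That bound has to be imposed in the selection itself, as in \eqref{W} below. For
instance, take $M=Q=\mathbb R$, $S=\{(0,0)\}$, $\Gamma\equiv U=\{0,1\}$, $f=0$,
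$f^0=u$ and $h=0$. Then (A1)--(A6) hold and all controls give the same velocity,
but only $u=0$ is optimal.
\end{rem}

\section{Proof of the main result}\label{pm}

Besides basic real analysis, the Hopf--Rinow theorem and separation of convex
sets in finite dimensions, we use the standard measurable selection theorem
\cite[Theorems 8.1.3 and 8.1.4]{AF}:
\begin{quote}\itshape
Let $I\subseteq\mathbb R$ be Lebesgue measurable and $U$ a complete separable
metric space. If $W:I\to2^U$ has nonempty closed values and its graph is a
measurable subset of $I\times U$, then there is a measurable $u:I\to U$ with
$u(t)\in W(t)$ for all $t\in I$.
\end{quote}

We begin with the differentiated form of Fatou's lemma.

\begin{lem}\label{fatou}
Let $g_k,\mu\in L^1(0,T)$ satisfy $g_k\ge-\mu$ a.e., and suppose that
$G(t)=\liminf_k\int_0^tg_k$ is finite for every $t\in[0,T]$. Then $G$ is
differentiable a.e., $\dot G$ is integrable, and
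\[
\liminf_{k\to\infty}g_k\le\dot G\quad\text{a.e.},\qquad\int_0^T\dot G\le G(T).
\]
\end{lem}

\begin{proof}
Adding $\mu$ to each $g_k$, we may assume $g_k\ge0$. Let $g_\infty=\liminf_kg_k$.
For $s<t$, superadditivity of the lower limit and Fatou's lemma give
\[
G(t)-G(s)\ge\liminf_{k\to\infty}\int_s^tg_k\ge\int_s^tg_\infty\ge0.
\]
So $g_\infty$ is integrable, and $G$ is nondecreasing with $G(0)=0$. By
Lebesgue's theorem on monotone functions, $\dot G\ge0$ exists a.e.\ and
$\int_0^T\dot G\le G(T)$. Dividing the last display by $t-s$ and letting
$t\downarrow s$, we get $\dot G(s)\ge g_\infty(s)$ for a.e.\ $s$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{eth}]
Adding $K$ to $f^0$ and to $h$ changes $J$ by a constant and translates each
$\mathcal E(t,x)$ by $(K,0)$. We may therefore assume $f^0\ge0$ and $h\ge0$. Let
$(u_k,y_k)\in\mathcal P_{ad}$ be a minimizing sequence, and set
$c_k(t)=f^0(t,y_k(t),u_k(t))$. The integrals $\int_0^Tc_k\le J(u_k,y_k)$ are
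bounded.

\medskip
\emph{Step 1. The limit trajectory.}
Since parallel translation preserves norms, \eqref{lip} shows that
$x\mapsto|f(t,x,u)|$ is locally $K$-Lipschitz. Following a shortest geodesic from
$x_0$ to $x$, we find $|f(t,x,u)|\le\ell(t)+K\rho(x_0,x)$ for a.e.\ $t$ and all
$(x,u)$. Thus $r_k(t)=\rho(x_0,y_k(t))$ satisfies
\[
r_k(t)\le r_k(0)+\int_0^t(\ell+Kr_k).
\]
As $S$ is bounded, Gronwall's inequality gives $r_k\le R$ with $R$ independent of
$k$. So all the $y_k$ lie in the compact ball $B=\{x\mid\rho(x_0,x)\le R\}$, and
with $m=\ell+KR\in L^1(0,T)$,
\begin{equation}\label{bound}
|\dot y_k|\le m\quad\text{a.e.},\qquad
\rho(y_k(s),y_k(t))\le\int_s^tm\quad\text{for }s<t.
\end{equation}
By the Arzel\`a--Ascoli theorem we may assume that $y_k\to\bar y$ uniformly. The
curve $\bar y$ inherits the second bound in \eqref{bound}, so it is absolutely
continuous. By (A5), $\bar y(t)\in Q$ on $(0,T)$ and $(\bar y(0),\bar y(T))\in S$.

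\medskip
\emph{Step 2. The scalar inequality.}
Put $z(t)=\liminf_k\int_0^tc_k$. Lemma \ref{fatou} with $g_k=c_k$ shows that
$\dot z$ exists a.e., is integrable, and satisfies
\begin{equation}\label{cost}
\int_0^T\dot z\le\liminf_{k\to\infty}\int_0^Tc_k.
\end{equation}
For $\varphi\in C^\infty(M)$, apply the lemma to $g_k=c_k+d\varphi(\dot y_k)$,
with $\mu=m\max_B|\grad\varphi|$. The integrals
$\int_0^td\varphi(\dot y_k)=\varphi(y_k(t))-\varphi(y_k(0))$ converge, so
$G(t)=z(t)+\varphi(\bar y(t))-\varphi(\bar y(0))$. This proves \eqref{key}.

Choose finitely many smooth functions on $M$ whose gradients span $T_xM$ at every
$x\in B$ (cover $B$ by finitely many charts and multiply the coordinates by
cut-off functions). Their rational linear combinations form a countable set
$\mathcal D$, and $\{\grad\varphi(x)\mid\varphi\in\mathcal D\}$ is dense in
$T_xM$ for every $x\in B$. By countability, there is a set $I\subseteq(0,T)$ of
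full measure on which $m$ is finite, $z$ and $\bar y$ are differentiable,
\eqref{key} holds for all $\varphi\in\mathcal D$, and the almost-everywhere
statements in (A2)--(A6), \eqref{se}, \eqref{cons} and \eqref{bound} hold for all
the pairs $(u_k,y_k)$.

\medskip
\emph{Step 3. Separation.}
Fix $t\in I$ and write $x=\bar y(t)\in Q$. We claim that
\begin{equation}\label{incl}
(\dot z(t),\dot{\bar y}(t))\in\mathcal E(t,x).
\end{equation}
For large $k$, let $v_k=L_{y_k(t)x}\dot y_k(t)\in T_xM$. Then $|v_k|\le m(t)$, and
\eqref{par} gives
\[
d\varphi(\dot y_k(t))=\big\langle L_{y_k(t)x}\grad\varphi(y_k(t)),v_k\big\rangle
=\langle\grad\varphi(x),v_k\rangle+o(1).
\]
Hence \eqref{key} says that
\begin{equation}\label{half}
\liminf_{k\to\infty}\big(c_k(t)+\langle P,v_k\rangle\big)
\le\dot z(t)+\langle P,\dot{\bar y}(t)\rangle
\end{equation}
for a dense set of $P\in T_xM$. Since $(v_k)$ is bounded, \eqref{half} holds for
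every $P\in T_xM$.

Suppose that \eqref{incl} fails. By (A6), the point $(\dot z(t),\dot{\bar y}(t))$
lies outside one of the closed convex sets $C=C_\delta(t,x)$. This set contains
$(c_k(t),v_k)$ for all large $k$, because
$(c_k(t),\dot y_k(t))\in\mathcal E(t,y_k(t))$ and $y_k(t)\to x$. Separation in
$\mathbb R\times T_xM$ yields $\lambda,\alpha\in\mathbb R$ and $P\in T_xM$ with
\[
\lambda\dot z(t)+\langle P,\dot{\bar y}(t)\rangle<\alpha
\le\lambda a+\langle P,v\rangle\quad\text{for all }(a,v)\in C.
\]
Increasing $a$ keeps a point $(a,v)$ in $C$, so $\lambda\ge0$. Since $a\ge0$ on
$C$, both inequalities survive a small increase of $\lambda$. We may thus take
$\lambda>0$ and, after rescaling, $\lambda=1$. Choosing $(a,v)=(c_k(t),v_k)$ now
contradicts \eqref{half}. This proves \eqref{incl}.

\medskip
\emph{Step 4. The optimal control.}
For $t\in I$, the set
\begin{equation}\label{W}
W(t)=\big\{u\in\Gamma(t,\bar y(t))\;\big|\;
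f(t,\bar y(t),u)=\dot{\bar y}(t),\ \ f^0(t,\bar y(t),u)\le\dot z(t)\big\}
\end{equation}
is nonempty by \eqref{incl} and closed by (A2)--(A4). We check that the graph of
$W$ is measurable. The conditions on $f$ and $f^0$ define measurable subsets of
$I\times U$, since $f$, $f^0$, $\dot{\bar y}$ and $\dot z$ are measurable. The
remaining condition reads $D(t,\bar y(t),u)=0$, where
$D(t,x,u)=\min\{1,d(u,\Gamma(t,x))\}$ and $d(u,\emptyset)=\infty$. By (A4), $D$ is
measurable in $t$, lower semicontinuous in $x$ by (i), and upper semicontinuous
in $x$ by (ii). It is also $1$-Lipschitz in $u$. Being measurable in $t$ and
continuous on the separable metric space $M\times U$, it is jointly measurable,
as required.

Let $\bar u$ be a measurable selection of $W$, extended by a constant outside
$I$. Then $(\bar u,\bar y)$ satisfies \eqref{se} and \eqref{cons}, and
$0\le f^0(t,\bar y(t),\bar u(t))\le\dot z(t)$ a.e. Hence
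$(\bar u,\bar y)\in\mathcal P_{ad}$. By \eqref{cost} and the lower semicontinuity
of $h$,
\[
J(\bar u,\bar y)
\le\liminf_{k\to\infty}\int_0^Tc_k+\liminf_{k\to\infty}h(y_k(0),y_k(T))
\le\lim_{k\to\infty}J(u_k,y_k)=\inf_{\mathcal P_{ad}}J.
\]
So $(\bar u,\bar y)$ is an optimal pair.
\end{proof}

\end{document}
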